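# Mean-preserving Rounding ARMA Models: Exact Stationarity Conditions and Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-preserving rounded ARMA (MRARMA) models have the autocorrelation function of ordinary ARMA models. We ask whether they also approach stationarity at the same speed. The existing ergodic theorem requires innovations with full support and a finite mean, and it provides no rate. We construct a dual Markov chain on the torus that represents the characteristic function of the process exactly. For innovations of span one and coprime AR and MA polynomials, it leads to a necessary and sufficient stationarity condition. Our main result concerns the geometric convergence rate $r$. For every autoregression of order $p$ with spectral radius $\rho<1$, we prove that $\rho\le r\le\rho^{\min\{1,c_ps\}}$, where $s$ measures the spread of the innovations and $c_p>0$ depends only on $p$. Hence $r=\rho$ once the spread exceeds a threshold, uniformly over the whole stationarity region. A corresponding result holds for models with an MA part. Examples show that the threshold is necessary and must grow with $p$.

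**Key words:** ARMA model; Duality; Geometric ergodicity; Rounding operator; $\mathbb Z$-valued time series.

## 1 Introduction

Rounding is a natural way of adapting the ARMA recursion to $\mathbb Z$-valued time series. Kachour and Yao (2009) and Kachour (2014) used deterministic rounding, while Liu and Yuan (2013) used a randomized version that preserves the mean. With the latter operator, Weiß and Zhu (2024) defined the MRARMA models. Their Theorem 3.2.1 states that there is a unique invariant law, with a moment of order $k$ and a law of large numbers, under three conditions: the innovations charge every integer, they have a moment of order $k\ge1$, and the coefficient matrix has spectral radius $\rho<1$. The theorem does not say how quickly the initial state is forgotten, although this determines burn-in lengths and mixing coefficients.

For linear ARMA equations, exact stationarity conditions are due to Bougerol and Picard (1992) and Brockwell and Lindner (2010). Convergence rates for linear autoregressions and other contractive systems were obtained by Wu (2004) and Guibourg et al. (2011). These general tools do not determine the rate of an MRARMA model. A drift condition yields geometric ergodicity of an irreducible aperiodic chain and bounds the essential spectral radius, but it does not locate the remaining eigenvalues. Contraction estimates based on the triangle inequality see only the absolute values of the AR coefficients. They already fail for the temperature model of Weiß and Zhu (2024), with coefficients $(0.681,-0.365,0.308)$. Moreover, rounding can really create modes that decay much more slowly than $\rho^n$.

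In this article, we control these modes through a duality. The Fourier coefficients of mean-preserving rounding are non-negative and sum to one, so they define a Markov chain on the torus. Rounding makes this chain jump, the innovations damp it, and the two effects are of the same order. This gives a spectral gap of order $1-\rho$ for each fixed innovation law, and the exact rate $\rho$ for sufficiently spread innovations. Both statements are uniform up to the unit circle. To our knowledge, they are the first results of this kind for rounded models.

The Fourier representation is derived in Section 2. Section 3 contains the dual chain and the main results, whose sharpness is examined in Section 4. We conclude in Section 5. The proofs of the theorems are given in Appendices A–C.

## 2 A Fourier Representation of Mean-preserving Rounding

For $z\in\mathbb R$, the random integer $\langle z\rangle$ equals $\lfloor z\rfloor+1$ with probability $z-\lfloor z\rfloor$, and $\lfloor z\rfloor$ otherwise. Equivalently, $P(\langle z\rangle=m)=\Lambda(z-m)$ with $\Lambda(x)=\max\{0,1-|x|\}$. Put
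$$\omega(u)=\exp(2\pi\mathrm iu),\qquad w(u)=\Big(\frac{\sin\pi u}{\pi u}\Big)^2,\qquad w(0)=1 .$$
The function $z\mapsto\sum_m\Lambda(z-m)\,\omega(u(m-z))$ is continuous and 1-periodic. Its $m$th Fourier coefficient is $\int\Lambda(x)\,\omega(-(u+m)x)\,dx=w(u+m)$. These coefficients are summable, so
$$\mathbb E\,\omega(u\langle z\rangle)=\sum_{m\in\mathbb Z}w(u+m)\,\omega\big((u+m)z\big).\tag{2.1}$$
Taking $z=0$ shows that $m\mapsto w(u+m)$ is a probability mass function. Note that $w$ vanishes exactly at the non-zero integers, and that $1-w(u)\le4u^2$ for $|u|\le1/2$.

Expansions like (2.1) are classical for dithered quantizers, see Gray and Stockham (1993). Markov chains on the torus with trigonometric transition weights were studied in wavelet theory by Conze and Raugi (1990). Fourier analysis of affine random recursions appears in Chung et al. (1987).

## 3 Stationarity and Convergence of MRARMA Models

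### 3.1 Model Definition and Dual Chain

The MRARMA$(p,q)$ model is
$$X_t=\epsilon_t+\langle Z_{t-1}\rangle,\qquad Z_{t-1}=\sum_{i=1}^p\alpha_iX_{t-i}+\sum_{j=1}^q\beta_j\epsilon_{t-j}.\tag{3.1}$$
The innovations $\epsilon_t$ are i.i.d. and $\mathbb Z$-valued. The roundings are executed independently, say as $\lfloor Z_{t-1}+U_t\rfloor$ with i.i.d. uniform $U_t$ on $[0,1)$ that are independent of the innovations and the initial state. For $q=0$, we speak of an MRAR$(p)$ model. The case $p=0$ is trivial, so let $p\ge1$ and $\alpha_p\neq0$. Write
$$\alpha(z)=1-\sum_i\alpha_iz^i,\qquad\beta(z)=1+\sum_j\beta_jz^j,\qquad\psi(z)=\beta(z)/\alpha(z),\qquad d=p+q.$$

The vector $Y_t=(X_t,\dots,X_{t-p+1},\epsilon_t,\dots,\epsilon_{t-q+1})^\top$ is a Markov chain on $\mathbb Z^d$, with transition matrix $\Pi$, say. It satisfies
$$Y_t=AY_{t-1}+\epsilon_tb+R_te_1,\qquad R_t=\langle Z_{t-1}\rangle-Z_{t-1}.\tag{3.2}$$
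Here, $A$ has first row $(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$, entries $a_{i+1,i}=1$ for $i\ne p$, and zeros elsewhere. Furthermore, $b=e_1+e_{p+1}$, or $b=e_1$ if $q=0$. The spectral radius $\rho>0$ of $A$ is the largest modulus of a reciprocal zero of $\alpha(z)$. We put $B=A^\top$, and we use the Euclidean norm $|\cdot|$ with operator norm $\|\cdot\|$. The distance of $u\in\mathbb R$ to $\mathbb Z$ is $|u|_{\mathbb Z}$.

Our assumptions are as follows.

- **(A1)** The innovations have span one, i.e., their support is not contained in a set $a+h\mathbb Z$ with $h\ge2$.
- **(A2)** The polynomials $\alpha(z)$ and $\beta(z)$ have no common zero.

Two neighbouring support points suffice for (A1), and (A2) is void if $q=0$. With $\chi(u)=\mathbb E\,\omega(u\epsilon_t)$, define the *spread* of the innovations by
$$s=\inf_{0<u\le1/2}\frac{|\chi(u)|^{-1}-1}{u^2},\qquad\text{so that}\quad|\chi(u)|\le\frac1{1+s|u|_{\mathbb Z}^2}.\tag{3.3}$$
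Under (A1), we have $s>0$. Indeed, $1-|\chi(u)|^2=\mathbb E[1-\cos2\pi u(\epsilon_1-\epsilon_2)]$ is positive on $(0,1/2]$, and it is at least a positive multiple of $u^2$ near zero. Skellam innovations with variance $\sigma^2$ have $|\chi(u)|=\exp(-2\sigma^2\sin^2\pi u)$, so $8\sigma^2\le s\le2\pi^2\sigma^2$.

The *dual chain* $(\Theta_n)$ lives on $\mathbb T=[-\frac12,\frac12)^d$. Given the past, draw $K_n\in\mathbb Z$ with probabilities $P(K_n=m)=w(\Theta_{n,1}+m)$, and set
$$\Theta_{n+1}\equiv B(\Theta_n+K_ne_1)\pmod{\mathbb Z^d}.$$
This chain does not depend on the innovations. We write $\mathbb E^\theta$ for expectation given $\Theta_0=\theta$, and $\mathbb E_y$ for expectation given $Y_0=y$.

**3.1.1 Lemma.** *For any coefficients and any innovations,*
$$\mathbb E_y\,\omega(\theta\cdot Y_n)=\mathbb E^\theta\Big[\omega(\Theta_n\cdot y)\prod_{j<n}\chi(b\cdot\Theta_j)\Big].\tag{3.4}$$

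*Proof.* Only the first coordinate of $Ay$ is rounded, so (2.1) gives
$$\mathbb E_y\,\omega(\theta\cdot Y_1)=\chi(b\cdot\theta)\sum_mw(\theta_1+m)\,\omega\big(B(\theta+me_1)\cdot y\big).$$
As $y\in\mathbb Z^d$, this is (3.4) for $n=1$. Induction completes the proof. ∎

Define $W_n=\prod_{j<n}|\chi(b\cdot\Theta_j)|$ and $D_n=\sup_\theta\mathbb E^\theta[W_n|\Theta_n|]$. Fourier inversion in (3.4) yields
$$|\Pi^n(y,z)-\Pi^n(y',z)|\le2\pi D_n|y-y'|\qquad\text{for all }y,y',z\in\mathbb Z^d.\tag{3.5}$$

### 3.2 Existence of Stationary Solution

**3.2.1 Theorem.** *Assume (A1) and (A2). The chain $(Y_t)$ has an invariant probability measure $\lambda$ if and only if*
$$\rho<1\qquad\text{and}\qquad\mathbb E\ln(1+|\epsilon_t|)<\infty.\tag{3.6}$$
*In this case:*

1. *$\lambda$ is unique, and $\Pi^n(y,\cdot)\to\lambda$ in total variation for every $y$. For each $k>0$, $\lambda$ has a moment of order $k$ if and only if $\mathbb E|\epsilon_t|^k<\infty$.*
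2. *For every initial state and every $f\in L^1(\lambda)$, $\frac1n\sum_{t=1}^nf(Y_t)\to\lambda(f)$ almost surely.*
3. *$\sum_z\lambda(z)\,\omega(\theta\cdot z)=\lim_n\mathbb E^\theta\prod_{j<n}\chi(b\cdot\Theta_j)$.*

The proof is given in Appendix B.

**3.2.2 Remark.** For the sufficiency of (3.6) and for parts 1–3, (A2) can be weakened to the condition that $\psi(z)$ is not a polynomial with integer coefficients, see Remark A.5. So the theorem of Weiß and Zhu (2024) is recovered under weaker assumptions, except when $\alpha(z)$ divides $\beta(z)$ with such a quotient. We make no claim for this degenerate case. Example 4.3 shows that the irreducibility used in their proof can fail there, and our arguments do not rely on their theorem.

### 3.3 Rate of Convergence

In this section, assume (A1), $\rho<1$, and $\mathbb E|\epsilon_t|^k<\infty$ for some $k\ge1$. With $V(y)=1+|y|^k$ and $\|\mu\|_V=\sum_z|\mu(z)|V(z)$, put
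$$\Delta_n=\sup_y\frac{\|\Pi^n(y,\cdot)-\lambda\|_V}{V(y)},\qquad r=\limsup_n\Delta_n^{1/n}.$$
Thus $r$ is the usual rate of $V$-geometric ergodicity. The $\beta$-mixing coefficients of the stationary chain are at most $\lambda(V)\Delta_n$. The following theorem is our main result.

**3.3.1 Theorem.** *For each $p$, there is a constant $c_p>0$, depending only on $p$, such that every MRAR$(p)$ model as above has the following properties.*

1. *The rate satisfies*
$$\rho\ \le\ r\ \le\ \rho^{\min\{1,\,c_ps\}}.\tag{3.7}$$
2. *If $c_ps\ge1$ and $k>1$, then $\Delta_n/\|A^n\|$ is bounded away from $0$ and $\infty$ as $n$ varies.*
3. *There is a constant $C$, depending only on $p$ and the innovation law, such that for $0<\eta<1$,*
$$\sum_z|\Pi^n(y,z)-\lambda(z)|\le\eta\qquad\text{whenever}\quad n\ge\frac C{1-\rho}\,\ln\frac{2+|y|}{\eta(1-\rho)}.$$

No restriction is placed on the signs of the coefficients, the multiplicities of the zeros, or their distance from the unit circle. For Skellam innovations with $\sigma^2\ge1/(8c_p)$, all stationary MRAR$(p)$ models converge at exactly the rate $\rho$, and part 2 even identifies the polynomial factor. For any fixed innovation law, $1-r$ lies between two positive multiples of $1-\rho$.

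Turning to models with an MA part, let $\mathcal P$ be the set of coefficient vectors with $\alpha_p\ne0$, $\rho\le1$ and (A2) for which the power series $\psi(z)$ has a non-integer coefficient. The last condition is automatic if $\rho<1$: the coefficients of $\psi$ then tend to zero, and $\psi$ is not a polynomial by (A2).

**3.3.2 Theorem.** *Let $\mathcal K\subset\mathcal P$ be compact. There are $c>0$ and $r_0<1$, depending only on $\mathcal K$, such that all models as above with coefficients in $\mathcal K$ satisfy*
$$\rho\ \le\ r\ \le\ \max\{\rho,r_0\}^{\min\{1,\,cs\}}.$$
*Part 2 of Theorem 3.3.1 holds if $cs\ge1$, $k>1$ and $\rho\ge r_0$. Part 3 holds with $C$ depending only on $\mathcal K$ and the innovation law.*

Both theorems are proved in Appendix C.

**3.3.3 Remark.** Taking a single point for $\mathcal K$ shows that $r<1$ whenever (A2) holds. But $\mathcal K$ may also reach the unit circle, as does the set $\alpha_1\in[\frac12,1]$, $\beta_1\in[\frac14,\frac34]$ for $p=q=1$.

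## 4 Sharpness of the Rate Bounds

In the first two examples, the innovations are symmetric Skellam with variance $\sigma^2$. Then $\chi\ge e^{-2\sigma^2}$, and (3.4) gives
$$(1+V(y))\,\Delta_n\ \ge\ \mathbb E_0\cos(2\pi\theta\cdot Y_n)-\mathbb E_y\cos(2\pi\theta\cdot Y_n)\ =\ \mathbb E^\theta\big[W_n(1-\cos2\pi\Theta_n\cdot y)\big].\tag{4.1}$$

**4.1 Example.** Let $q=0$, $\alpha(z)=(1-\rho z)^p$ and $y=(1,\dots,1)^\top$. Let $(Y_n^0)$ be the chain with $\epsilon_t\equiv0$, which has the same dual chain. By (3.4), the right-hand side of (4.1) is at least $e^{-2\sigma^2n}\,\mathbb E_y[1-\cos2\pi\theta\cdot Y_n^0]$. The integral of this over $\theta\in\mathbb T$ is $e^{-2\sigma^2n}P_y(Y_n^0\ne0)$. At each step, $Y^0$ stays at $y$ with probability $\sum_i\alpha_i=1-(1-\rho)^p$. Therefore,
$$r\ge e^{-2\sigma^2}\big(1-(1-\rho)^p\big).$$
This has three consequences for (3.7).

- If $p\ge2$ and $\sigma^2$ is small, then $r>\rho$. So a threshold for $s$ is needed.
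- For $\rho=1/p$ and $\sigma^2=1$, we get $r\ge e^{-2}(1-e^{-1})$. So $c_p$ must tend to zero as $p\to\infty$.
- For $\sigma^2=(1-\rho)^p$ and $\rho\to1$, we get $\ln r/\ln\rho=O(s^{1-1/p})$. So there is no $a<1$ such that $s$ can be replaced by $s^a$ for all orders $p$.

**4.2 Example.** Let $\alpha(z)=(1+z/3)^3$ and $\beta(z)=1-z$, so $\rho=1/3$. The point $\theta=(27,-10,-1,-27)^\top/64$ satisfies $B\theta=\theta-e_1$ and $b\cdot\theta=0$. The dual chain stays there, without damping, with probability at least $w(27/64)\ge4/\pi^2$ per step. Now (4.1) with $y=e_1$ gives $r\ge4/\pi^2>\rho$ for every $\sigma^2$. So $r_0$ cannot be omitted from Theorem 3.3.2.

**4.3 Example.** Let $\beta(z)=\alpha(z)=(1-\rho z)^p$, with arbitrary innovations. Then $X_t-\epsilon_t$ follows the noise-free recursion of Example 4.1. The states whose two blocks agree form a closed set, so the chain is reducible. If the blocks initially differ by $(1,\dots,1)^\top$, the chain is still outside this set at time $n$ with probability at least $(1-(1-\rho)^p)^n$. For $p\ge2$, the uniform rate bounds therefore fail without (A2), however spread the innovations are.

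## 5 Conclusions and Future Research

We have characterized the stationarity of MRARMA models under (A1) and (A2), and compared their convergence rate with the linear rate $\rho$. For autoregressions, the two rates coincide once the spread of the innovations exceeds a threshold depending only on the order. Below this threshold, they can differ.

Several questions remain. First, we have not computed numerical values of $c_p$, and its best possible order in $p$ is unknown. Second, our rate bounds do not cover innovations with span larger than one. Finally, (2.1) can be applied coordinatewise, which suggests a study of multivariate models by the same method.

## References

Bougerol, P., Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20, 1714–1730.

Brockwell, P.J., Lindner, A. (2010). Strictly stationary solutions of autoregressive moving average equations. *Biometrika* 97, 765–772.

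Chung, F.R.K., Diaconis, P., Graham, R.L. (1987). Random walks arising in random number generation. *Ann. Probab.* 15, 1148–1165.

Conze, J.-P., Raugi, A. (1990). Fonctions harmoniques pour un opérateur de transition et applications. *Bull. Soc. Math. France* 118, 273–310.

Gray, R.M., Stockham, T.G. (1993). Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 805–812.

Guibourg, D., Hervé, L., Ledoux, J. (2011). Quasi-compactness of Markov kernels on weighted-supremum spaces and geometrical ergodicity. arXiv:1110.3240.

Kachour, M. (2014). On the rounded integer-valued autoregressive process. *Comm. Statist. Theory Methods* 43, 355–376.

Kachour, M., Yao, J.F. (2009). First-order rounded integer-valued autoregressive (RINAR(1)) process. *J. Time Ser. Anal.* 30, 417–448.

Liu, T., Yuan, X. (2013). Random rounded integer-valued autoregressive conditional heteroskedastic process. *Statist. Papers* 54, 645–683.

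Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

Rogozin, B.A. (1961). On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* 6, 97–99.

Weiß, C.H., Zhu, F. (2024). Mean-preserving rounding integer-valued ARMA models. arXiv:2402.15772.

Wu, L. (2004). Essential spectral radius for Markov semigroups (I): discrete time case. *Probab. Theory Related Fields* 128, 255–321.

## Appendix A: Estimates for the Dual Chain

We consider two settings.

- **(a)** $\mathcal K$ is a compact subset of $\mathcal P$.
- **(b)** $q=0$, and $\mathcal K$ is the set of all coefficient vectors with $\rho\le1$, where $\alpha_p=0$ is allowed. This set is compact because $|\alpha_i|\le\binom pi\rho^i$.

Fix $M\ge2$ with $\|A\|\le M$ on $\mathcal K$, and put $s_*=\min\{1,s\}$.

**A.1 Proposition.** *There are $r_0\in(0,1)$ and $c,C>0$ such that, for all coefficients in $\mathcal K$ with $\rho<1$ and all innovations satisfying (A1),*
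$$D_n\le\frac C{s_*}\max_{0\le m\le n}\Big(\bar\rho^{\,\gamma(n-m)}\max\{\|A^m\|,\bar\rho^{\,m}\}\Big),\qquad\bar\rho=\max\{\rho,r_0\},\quad\gamma=\min\{1,cs\}.\tag{A.1}$$
*In setting (a), the constants depend only on $\mathcal K$. In setting (b), $r_0$ may be prescribed arbitrarily, and $c,C$ depend only on $p$ and $r_0$.*

By the Jordan decomposition, $\|A^n\|$ lies between two positive multiples of $(n+1)^\nu\rho^n$ for some $\nu\ge0$. Hence
$$\|A^m\|\le C_A\,\rho^{m-n}\|A^n\|\qquad(m\le n).\tag{A.2}$$
So (A.1) implies $\limsup D_n^{1/n}\le\bar\rho^{\,\gamma}$. It also implies $D_n=O(\|A^n\|)$ if $\gamma=1$ and $\rho\ge r_0$.

The proof needs two lemmas.

**A.2 Lemma.**

1. *There is $c_0>0$ such that $\sum_{j<d}(b\cdot B^j\theta)^2\ge c_0|\theta|^2$ for all $\theta\in\mathbb R^d$, uniformly on $\mathcal K$. This also holds for any single model satisfying (A2), whatever its $\rho$.*
2. *For each $\delta>0$, there are $N\ge p$ and $c_\delta>0$ such that $\mathbb E^\theta\sum_{j<N}|b\cdot\Theta_j|_{\mathbb Z}^2\ge c_\delta$ for all $\theta\in\mathbb T$ with $|\theta|\ge\delta$, uniformly on $\mathcal K$.*

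*Proof.* Put $\xi_n=\Theta_{n,1}+K_n$ and
$$\xi(z)=\sum_n\xi_nz^n,\qquad f(z)=\sum_{i=1}^p\theta_iz^{i-1},\qquad g(z)=\sum_{j=1}^q\theta_{p+j}z^{j-1}.$$
Modulo one, $\Theta_{n+1,i}\equiv\alpha_i\xi_n+\Theta_{n,i+1}$ for $i<p$, and $\Theta_{n+1,p}\equiv\alpha_p\xi_n$. The same relations hold with the $\beta_j$ in the second block. Thus, modulo power series with integer coefficients,
$$\alpha(z)\xi(z)\equiv f(z),\qquad\sum_n(b\cdot\Theta_n)z^n\equiv\beta(z)\xi(z)+g(z).\tag{A.3}$$
For the linear orbit $B^n\theta$ in place of $\Theta_n$, with $K_n=0$, these are exact equalities.

*Part 1.* Suppose $b\cdot B^j\theta=0$ for $j<d$. By Cayley–Hamilton, this holds for all $j$, so $\beta f+\alpha g=0$. If $q=0$, this says $f=0$. Otherwise, $\alpha$ divides $f$ by (A2), and $\deg f<p$ gives $f=g=0$. Hence $\theta=0$. Compactness yields $c_0$.

*Part 2.* Suppose that $b\cdot\Theta_n\in\mathbb Z$ for all $n$, almost surely. Call a path *possible* if each of its initial segments has positive probability, i.e., if no $\xi_n$ is a non-zero integer. Along every possible path, $\beta\xi+g$ has integer coefficients.

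We claim that every possible path has only integer $\xi_n$. For $q=0$, this is immediate. Otherwise, suppose $\xi_j\notin\mathbb Z$. There is then a possible path $\xi'$ that agrees with $\xi$ before time $j$ and has $\xi'_j=\xi_j+1$. By (A.3), $\alpha(\xi'-\xi)=z^jv(z)$, where $v$ has integer coefficients and $v(0)=1$. So $1/v$ has integer coefficients as well. The same is then true of
$$\psi=z^{-j}\beta\,(\xi'-\xi)/v,$$
contrary to the definition of $\mathcal P$. This proves the claim. It follows that $\xi=0$, so $f$ and $g$ have integer coefficients, and $\theta=0$.

Thus, for each $\theta\ne0$, the expectation in part 2 is positive for some $N$. It increases with $N$. It is also jointly continuous in the coefficients and in $\theta\in\mathbb R^d/\mathbb Z^d$, because $\sum_mw(u+m)$ converges locally uniformly. Compactness completes the proof. ∎

**A.3 Lemma.** *If a $d\times d$ matrix $G$ has spectral radius at most one, then $|G^mv|\le(2m+1)^{d-1}\max_{l<d}|G^lv|$ for all $v$ and $m\ge0$.*

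*Proof.* Newton interpolation of $z^m$ at the eigenvalues $\zeta_i$, together with Cayley–Hamilton, gives $G^m=\sum_{l<d}a_l\prod_{i\le l}(G-\zeta_iI)$. The divided difference $a_l$ is a sum of $\binom ml$ monomials in the $\zeta_i$, so $|a_l|\le\binom ml$. The absolute coefficients of the $l$th product sum to at most $2^l$. Finally, $\sum_{l<d}\binom ml2^l\le(2m+1)^{d-1}$. ∎

*Proof of Proposition A.1.* In setting (a), start with $r_0=1/2$. It will be increased in Step 5, which preserves all earlier estimates.

**Step 1: Splitting.** We use a splitting in the manner of Nummelin (1978). Put $h(\theta)=\min\{1,4M^2|\theta|^2\}$. The conditional probability of $K_j\ne0$ is at most $h(\Theta_j)$. Mark the step from $j$ to $j+1$ whenever $K_j\neq0$. By additional randomization, mark it in further cases, so that its conditional probability of being marked is exactly $h(\Theta_j)$.

At an unmarked step, $K_j=0$ and $|\Theta_j|<1/(2M)$. Consequently, $\Theta_{j+1}=B\Theta_j$ without reduction modulo one, and $|b\cdot\Theta_j|<1/2$. Let $\tau\in\{1,2,\dots,\infty\}$ be the time at which the first marked step ends. With $h_j=h(B^j\theta)$,
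$$\Theta_j=B^j\theta\quad(j<\tau),\qquad P^\theta(\tau=j+1)=h_j\prod_{i<j}(1-h_i).$$

**Step 2: A uniform exponential moment.** We show that
$$\mathbb E^\theta\big[\bar\rho^{\,-3\tau/2};\,\tau<\infty\big]\le C_1,\tag{A.4}$$
where $C_1\ge1$ depends only on $d$ and $r_0$.

Let $L\ge1$ be minimal with $x:=\bar\rho^{\,L}\le1/2$. Then $x\ge r_0/2$. Write $j=i+mL$ with $0\le i<L$, and apply Lemma A.3 to $G=B^L/x$ and $v=B^i\theta$. This gives
$$\sum_{j\ge0}\bar\rho^{\,-3(j+1)/2}|B^j\theta|^2\le x^{1/2-2d}\sum_{m\ge0}(2m+1)^{2d-2}x^{m/2}\sum_{j<dL}|B^j\theta|^2\le C'\sum_{j<dL}|B^j\theta|^2,$$
with $C'=C'(d,r_0)$.

The event $\{\tau\le dL\}$ contributes at most $x^{-3d/2}$ to (A.4). If $h_j=1$ for some $j<dL$, there is no other contribution. Otherwise, put $H=\sum_{j<dL}h_j=4M^2\sum_{j<dL}|B^j\theta|^2$. For $j\ge dL$, we have $P^\theta(\tau=j+1)\le4M^2|B^j\theta|^2e^{-H}$. So the remaining contribution is at most $C'He^{-H}\le C'$. This proves (A.4).

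**Step 3: Damping near zero.** Choose $\kappa\in(0,1/4]$ with $(3\kappa)^{1/3}C_1^{2/3}\le1/2$, and define $\delta$ by $4dM^{2d}\delta^2=\kappa$. Let $|\theta|\le\delta$. Then $P^\theta(\tau\le d)\le\sum_{j<d}h_j\le\kappa$.

For $j\ge d$, put $H_j=\sum_{i=d}^jh_i$. Lemma A.2(1), applied to the vectors $B^{i-d}\theta$, gives
$$H_j\le4M^{2d+2}\sum_{i=d}^j|B^{i-d}\theta|^2\le c_1^{-1}\sum_{i<j}(b\cdot B^i\theta)^2,\qquad c_1=\frac{c_0}{4dM^{2d+2}}.$$
On $\{\tau=j+1\}$, Step 1 and (3.3) therefore imply $W_\tau\le(1+c_1sH_j)^{-1}$. Moreover,
$$P^\theta(d<\tau<\infty,\ H_{\tau-1}\le\kappa)\le\sum_{j\ge d:\,H_j\le\kappa}h_j\le\kappa.$$
Combining these bounds, we obtain a constant $c_2>0$ with
$$\mathbb E^\theta[W_\tau;\,\tau<\infty]\le2\kappa+\frac{1-2\kappa}{1+c_1\kappa s}\le1-c_2s_*.\tag{A.5}$$

**Step 4: Damping away from zero.** Let $|\theta|>\delta$, and take $N$ from Lemma A.2(2). By (3.3),
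$$1-W_N\ge\frac{s}{1+sN}\sum_{j<N}|b\cdot\Theta_j|_{\mathbb Z}^2.$$
Hence $\mathbb E^\theta W_N\le e^{-c_3s_*}$ for some $c_3>0$.

In setting (b), we need a second estimate. Let $0<x\le\delta2^{-p}/\sqrt p$. Suppose that $|\Theta_{j,1}|\le x$ and $K_j=0$ for all $j<p$. Then the first relation in (A.3) gives $|\theta_i|\le2^px$ for all $i$, contradicting $|\theta|>\delta$. So there is some $j<p$ for which either $|\Theta_{j,1}|>x$, or $|\Theta_{j,1}|\le x$ and $K_j\ne0$. The second alternative has total probability at most $4px^2$. Thus
$$\mathbb E^\theta W_N\le4px^2+\frac1{sx^2}.\tag{A.6}$$

**Step 5: One cycle.** A *cycle* starting at $\theta$ has length $\tau'=\tau$ if $|\theta|\le\delta$, and $\tau'=N$ otherwise. For $0\le\gamma\le1$, put
$$F_\gamma(\theta)=\mathbb E^\theta\big[W_{\tau'}\,\bar\rho^{\,-\gamma\tau'};\,\tau'<\infty\big],$$
which is non-decreasing in $\gamma$. Hölder's inequality, (A.4), (A.5) and Step 4 give
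$$F_\gamma\le F_0^{1-2\gamma/3}C_1^{2\gamma/3}\le e^{-c_2s_*/3}\,C_1^\gamma\quad(|\theta|\le\delta),\qquad F_\gamma\le r_0^{-\gamma N}e^{-c_3s_*}\quad(|\theta|>\delta).$$
So there are $c_4\in(0,1]$ and $c_5>0$ such that $\sup_\theta F_\gamma\le e^{-c_5s_*}$ whenever $\gamma\le c_4s_*$.

Next, we find $s_1\ge1$ such that $\sup_\theta F_1$ is bounded away from one for $s\ge s_1$.

- For $|\theta|\le\delta$ and $s\ge1/(c_1\kappa^2)$, (A.5) gives $F_0\le3\kappa$. Hence $F_1\le1/2$ by the choice of $\kappa$.
- For $|\theta|>\delta$ in setting (a), increase $r_0$ until $r_0^{-N}\le e^{c_3/2}$. Then $F_1\le e^{-c_3/2}$ for $s\ge1$.
- For $|\theta|>\delta$ in setting (b), keep $r_0$. In (A.6), choose first $x$ small and then $s_1$ large, so that $F_1\le1/2$.

Now set $c=c_4/s_1$ and $\gamma=\min\{1,cs\}$. If $s<s_1$, then $\gamma\le c_4s_*$. If $s\ge s_1$, then $F_\gamma\le F_1$. In both cases, $\sup_\theta F_\gamma\le1-c_6s_*$ for a constant $c_6>0$.

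**Step 6: Renewal.** Let $0=\tau_0<\tau_1<\cdots$ be the successive starting times of cycles, where a cycle may last forever. The strong Markov property gives
$$\sum_{l\ge0}\mathbb E^\theta\big[W_{\tau_l}\,\bar\rho^{\,-\gamma\tau_l};\,\tau_l<\infty\big]\le\frac1{c_6s_*}.$$
Suppose $\tau_l\le n<\tau_{l+1}$, and put $m=n-\tau_l$. Then either $\Theta_n=B^m\Theta_{\tau_l}$ or $m<N$. In both cases,
$$W_n|\Theta_n|\le\sqrt d\,r_0^{-N}\cdot W_{\tau_l}\,\bar\rho^{\,-\gamma\tau_l}\cdot\bar\rho^{\,\gamma(n-m)}\max\{\|A^m\|,\bar\rho^{\,m}\}.$$
Summing over $l$ and taking expectations proves (A.1). ∎

For autoregressions, it remains to treat small values of $\rho$.

**A.4 Lemma.** *Let $q=0$. There are $r_0\in(0,1)$ and $s_2>0$, depending only on $p$, such that $0<\rho<r_0$ implies $\limsup D_n^{1/n}\le\sqrt\rho$. If also $s\ge s_2$, then $D_n=O(\|A^n\|)$.*

*Proof.* For $|u|\le1/2$, $x\in\mathbb R$ and $S>0$, we have
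$$\sum_mw(u+m)\min\Big\{x^2(u+m)^2,\frac1S\Big\}\le u^2\Big(x^2+\frac{4|x|}{\sqrt S}\Big).\tag{A.7}$$
This is trivial for $u=0$. Otherwise, use $w(u+m)\le u^2/(u+m)^2$, and bound the sum of the unimodal function $v\mapsto\min\{x^2,1/(Sv^2)\}$ over $u+\mathbb Z$ by its maximum plus its integral.

Put $u_n=\Theta_{n,1}$, $a_n=\sup_\theta\mathbb E^\theta[W_{n+1}u_n^2]$ and $S=\max\{s,4\}$. By (3.3), $|\chi(u_n)|u_n^2\le\min\{u_n^2,1/S\}$. For $n\ge p$, (A.3) gives $|u_n|\le\sum_i|\alpha_i\xi_{n-i}|$. Therefore,
$$W_{n+1}u_n^2\le p\sum_{i=1}^pW_{n-i+1}\min\{\alpha_i^2\xi_{n-i}^2,1/S\}.$$
In the $i$th term, condition on $\Theta_0,\dots,\Theta_{n-i}$ and apply (A.7). Since $|\alpha_i|\le\binom pi\rho^i\le2^p\rho$, we obtain
$$a_n\le p\Big(2^p\rho+\frac4{\sqrt S}\Big)\sum_{i=1}^p\binom pi\rho^ia_{n-i}.$$
By induction, $a_n=O(t^n)$ whenever
$$p\big(2^p\rho+4/\sqrt S\big)\big((1+\rho/t)^p-1\big)\le1.$$
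For suitable $r_0$ and $s_2$, and for $\rho<r_0$, this holds with $t=\sqrt\rho$ for all $s$, and with $t=\rho/2$ for $s\ge s_2$.

For $n\ge p$, each coordinate of $\Theta_n$ is congruent to a combination of $\xi_{n-1},\dots,\xi_{n-p}$ with coefficients bounded by $2^p$. Hence $|\Theta_n|^2\le C\sum_{i=1}^p\min\{\xi_{n-i}^2,1\}$. By (A.7) with $x=S=1$, it follows that $\sup_\theta\mathbb E^\theta[W_n|\Theta_n|^2]=O(t^n)$.

Finally, decompose according to the last marked step before time $n$, if there is one. After this step, the motion is linear. So
$$D_n\le\sqrt d\,\|A^n\|+\sqrt d\sum_{j<n}\|A^{n-j-1}\|\,\sup_\theta\mathbb E^\theta[W_jh(\Theta_j)],$$
and the supremum is $O(t^j)$. Both assertions follow from (A.2). ∎

**A.5 Remark.** Fix a model with (A1) and $\rho<1$ for which $\psi$ is not a polynomial with integer coefficients, but do not assume (A2). Then $\psi$ has a non-integer coefficient. This is all that the proof of Lemma A.2(2) requires, so the first estimate of Step 4 remains valid.

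For $\bar\rho\in(\rho,1)$ and $|\theta|\le\delta$, Step 1 gives $F_1\le4M^2\delta^2\sum_j\bar\rho^{\,-j-1}\|A^j\|^2$, which is at most $1/2$ for small $\delta$. Fix such a $\delta$, and increase $\bar\rho$ until $\bar\rho^{\,-N}e^{-c_3s_*}<1$. Step 6 then shows that $D_n\to0$ geometrically. The sufficiency proof below uses nothing more about the dual chain.

## Appendix B: Proof of Theorem 3.2.1

**Sufficiency.** By (3.2), $|Y_n-A^nY_0|$ is stochastically dominated by
$$\bar Y=\sum_{j\ge0}\|A^j\|\,(2|\epsilon_j|+1).$$
Under (3.6), $\bar Y<\infty$ almost surely by the Borel–Cantelli lemma. So the laws $\Pi^n(0,\cdot)$ are tight, and any limit point of their Cesàro means is invariant.

For any invariant $\lambda$, (3.5) gives
$$\sup_z|\Pi^n(y,z)-\lambda(z)|\le\sum_{y'}\lambda(y')\min\{1,2\pi D_n|y-y'|\}.\tag{B.1}$$
Proposition A.1, applied with a single point for $\mathcal K$, shows that $D_n\to0$. Hence the right-hand side tends to zero. This proves uniqueness, and Scheffé's lemma gives convergence in total variation. Part 3 follows from (3.4) with $y=0$.

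If $\mathbb E|\epsilon_t|^k<\infty$, then $\mathbb E\bar Y^k<\infty$, by Minkowski's inequality for $k\ge1$ and by subadditivity for $k<1$. Fatou's lemma gives $\lambda(|\cdot|^k)<\infty$. The converse holds because $X_t$ is the sum of the independent variables $\epsilon_t$ and $\langle Z_{t-1}\rangle$.

The support of $\lambda$ is a closed set. Since $\Pi^n(y,\cdot)\to\lambda$ for every $y$, it is a single positive recurrent class, and it is entered almost surely from every state. Part 2 is then the ergodic theorem for countable Markov chains.

**Necessity.** Let $(Y_t)_{t\ge0}$ be stationary. Choose $v\in\mathbb C^d\setminus\{0\}$ with $Bv=\zeta v$ and $|\zeta|=\rho$. Lemma A.2(1), applied to the real and imaginary parts of $v$, shows that $b^\top v\ne0$. Normalize $b^\top v=1$. Then $S_t=v^\top Y_t$ satisfies $S_t=\zeta S_{t-1}+\epsilon_t+v_1R_t$, so
$$\zeta^{-n}S_n=S_0+G_n+\Gamma_n,\qquad G_n=\sum_{t=1}^n\zeta^{-t}\epsilon_t,\qquad\Gamma_n=v_1\sum_{t=1}^n\zeta^{-t}R_t.$$
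Let $\mathcal G$ be generated by $Y_0$ and all innovations. Conditionally on $\mathcal G$, the $R_t$ are martingale differences bounded by one.

*The case $\rho>1$ is impossible.* Here, $\Gamma_n$ converges boundedly to some $\Gamma$ with $\mathbb E[\Gamma\mid\mathcal G]=0$, and $S_0+G_n\to-\Gamma$ in probability. So $\Gamma$ is $\mathcal G$-measurable, and hence zero. But then $\epsilon_1$ is a function of $Y_0,\epsilon_2,\epsilon_3,\dots$, of which it is independent. So it is constant, contradicting (A1).

*The case $\rho=1$ is impossible.* We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). With $Q(X,l)=\sup_xP(x\le X\le x+l)$, it states that independent real variables $X_t$ satisfy
$$Q\Big(\sum_tX_t,L\Big)\le\frac{CL}l\Big(\sum_t\big(1-Q(X_t,l)\big)\Big)^{-1/2}\qquad(0<l\le L),$$
with an absolute constant $C$.

At least half of the numbers $\zeta^{-1},\dots,\zeta^{-n}$ have a real part of modulus at least $1/\sqrt2$, or the same is true of the imaginary parts. Apply the inequality with $l=1/2$ to the corresponding part of $G_n$. We find $a>0$ with $P(|G_n|>a\sqrt n)\ge1/2$ for large $n$.

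On this event, given $\mathcal G$, the component of $\Gamma_n$ in the direction of $G_n$ has mean zero and variance at most $|v_1|^2n$. By Cantelli's inequality, it exceeds $-a\sqrt n/2$ with probability at least $a^2/(a^2+4|v_1|^2)$. So $P(|G_n+\Gamma_n|>a\sqrt n/2)$ does not tend to zero. This contradicts the tightness of $\zeta^{-n}S_n-S_0$.

*The logarithmic moment is finite.* We now know that $0<\rho<1$. The sums $\sum_{j<n}\zeta^j\epsilon_{n-j}$ differ from $S_n-\zeta^nS_0$ by bounded variables, so they are tight. Hence so are the sums $\sum_{j<n}\zeta^j(\epsilon_j-\epsilon'_j)$, where $(\epsilon_j')$ is an independent copy of $(\epsilon_j)$.

Lévy's inequality for independent symmetric random vectors states that $P(\max_j|X_j|>x)\le2P(|\sum_jX_j|>x)$. It yields an $x>0$ with $\prod_{j\ge0}P(\rho^j|\epsilon_j-\epsilon'_j|\le x)\ge1/2$. Thus $\sum_jP(|\epsilon_0-\epsilon'_0|>x\rho^{-j})<\infty$, i.e., $\epsilon_0-\epsilon_0'$ has a logarithmic moment. Conditioning on an atom of $\epsilon_0'$ shows that $\epsilon_0$ has one, too. ∎

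## Appendix C: Proof of Theorems 3.3.1 and 3.3.2

**Lower bound.** Since rounding preserves the mean, $\mathbb E_{e_i}Y_n-\mathbb E_0Y_n=A^ne_i$. As $|z|\le V(z)$, we get $|A^ne_i|\le3\Delta_n$. Hence $\Delta_n\ge\|A^n\|/(3\sqrt d)$, and $r\ge\rho$.

**Upper bound.** We pass from the pointwise bound (B.1) to the $V$-norm by a Doeblin–Fortet argument, as in Guibourg et al. (2011, Lemma 2). In this step, constants may depend on the model.

We have $\Pi^nV(y)\le1+\mathbb E(\|A^n\||y|+\bar Y)^k$. So $\sup_n\Delta_n<\infty$, and for each fixed $\ell$,
$$\limsup_{|y|\to\infty}\frac{\Pi^\ell V(y)}{V(y)}\le\|A^\ell\|^k.$$
Given $t\in(\rho^k,1)$, choose $\ell$ with $\|A^\ell\|^k<t^\ell$. Then $\Pi^\ell V\le t^\ell V+C\mathbf 1_E$ for a finite set $E$. For $\mu_n=\Pi^n(y,\cdot)-\lambda$, this and (B.1) imply
$$\|\mu_{n+\ell}\|_V\le\sum_z|\mu_n(z)|\,\Pi^\ell V(z)\le t^\ell\|\mu_n\|_V+C'V(y)D_n.$$
By iteration,
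$$\Delta_n\le C''\Big(t^n+\sum_{j\le n}t^{n-j}D_j\Big).$$
It follows that $r\le\max\{\rho,\limsup D_n^{1/n}\}$. If $k>1$, we can take $t<\rho$. Then, by (A.2), $D_n=O(\|A^n\|)$ implies $\Delta_n=O(\|A^n\|)$.

The first two assertions of Theorem 3.3.2 now follow from Proposition A.1 in setting (a).

For Theorem 3.3.1, take $r_0$ and $s_2$ from Lemma A.4. Let $c$ be the constant of Proposition A.1 in setting (b) for this $r_0$, and put $c_p=\min\{c,1/(2s_2)\}$. If $\rho\ge r_0$, parts 1 and 2 follow from the proposition. If $\rho<r_0$, they follow from the lemma, because $s<s_2$ implies $c_ps<1/2$.

**Burn-in length.** In this step, $C$ denotes constants that depend only on $\mathcal K$ (or $p$) and the innovation law. Put $T=1/(1-\rho)$, so that $1-\bar\rho\ge(1-r_0)/T$. Lemma A.3 with $G=A/\bar\rho$ gives
$$\|A^m\|\le C(2m+1)^{d-1}\bar\rho^{\,m}\le CT^{d-1}\bar\rho^{\,m/2}.$$
Hence $D_n\le CT^{d-1}\bar\rho^{\,\gamma n/2}$ by (A.1). Moreover, $|y|$, $\mathbb E_y|Y_n|$ and $\lambda(|\cdot|)$ are all bounded by $m_y=CT^d(1+|y|)$.

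Apply (B.1) to the points with $|z|\le J$, and Markov's inequality to the others. This gives
$$\sum_z|\mu_n(z)|\le4\pi(2J+1)^dm_yD_n+\frac{2m_y}J.$$
With $J=4m_y/\eta$, the right-hand side is at most $\eta$ once $n\ge CT\ln\big(T(2+|y|)/\eta\big)$. This proves the last assertion of both theorems. ∎
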